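# An elementary proof that lower-$C^{1,\alpha}$ and $\alpha$-weakly convex functions coincide

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis and Malick proved that, for $0<\alpha\le 1$, a locally Lipschitz function on an open subset of $\mathbb R^n$ is lower-$C^{1,\alpha}$ if and only if it is $\alpha$-weakly convex. We give a short proof that uses only the classical mean value theorem and compactness in Euclidean space. It needs no generalized derivative, separation theorem or almost everywhere differentiability. The subdifferential characterizations of the class are deduced afterwards, with the help of two standard facts about the Clarke subdifferential.

**Key words** Lower-$C^{1,\alpha}$ function, $\alpha$-weakly convex function, semiconvex function, quadratic penalization.

**AMS Subject Classification** *Primary* 26B25; *Secondary* 49J52.

## 1 Introduction

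A real function on an open subset of $\mathbb R^n$ is lower-$C^k$ if, near each point, it has the form $\max_{s\in S}F(\cdot,s)$, where $S$ is compact and $F$ is jointly continuous together with its $x$-derivatives up to order $k$. These classes go back to Spingarn [12] for $k=1$ and to Rockafellar [11] for $k\ge2$. Among locally Lipschitz functions, each is described by a convexity inequality with an error term. The error is of order $o(\|x-y\|)$ for $k=1$ (see [4]) and of order $\|x-y\|^2$ for $k\geq 2$ (see [11]). Daniilidis and Malick [5, Theorem 8] settled the intermediate orders: an error $\|x-y\|^{1+\alpha}$, with $0<\alpha\le1$, corresponds to an $\alpha$-Hölder condition on $\nabla_xF$. Closely related representations, for a general modulus, are due to Cannarsa and Sinestrari [1, Section 3.4] and, in superreflexive spaces, to Duda and Zajíček [6].

The main task in such a theorem is to find, at every point $z$, a vector $p$ such that

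$$f(y)\ \ge\ f(z)+\langle p,y-z\rangle-\sigma\|y-z\|^{1+\alpha} \tag{1}$$

for all $y$ in a fixed ball, with the pairs $(z,p)$ ranging over a compact set. The earlier arguments known to us obtain $p$ from a theory of differentiation for nonsmooth functions.

- In [5], $p$ is a Clarke subgradient. One uses that the Clarke subdifferential has nonempty values, is locally bounded and has closed graph, together with a separate characterization theorem. The opposite implication also calls on the subdifferential formula for maximum functions and on the theorems of Carathéodory and Lebourg.
- In [1, Chapter 3], the existence of $p$ comes from limits of gradients, hence from Rademacher's theorem.
- One can also prove that the directional derivative exists and is sublinear, as in [9], and then apply the Hahn–Banach theorem. For (1) in normed spaces, which goes back to Rolewicz, see [6, Corollary 4.5] and the proof of [7, Lemma 2.4].

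**Remark 1 (other names)** Up to localization and the value of the constant, $\alpha$-weakly convex functions are the semiconvex functions with modulus $\sigma r^\alpha$ of [6], [7], and the paraconvex functions of [10].

In this note we prove the theorem of [5], under the same hypotheses, without any of these tools. We take as index set all pairs $(z,p)$ in a product of closed balls that satisfy (1), so that compactness is immediate. Minimizing $f+k\|\cdot-x\|^2$ gives such a pair explicitly, with $z$ as close to $x$ as we wish. The opposite implication needs just one active index.

The individual devices are classical. Quadratic penalization is Moreau's proximal construction [8], and its use to find a dense set of points of subdifferentiability is standard in proximal analysis [3, Chapter 1]. The formula for $F$, and the idea of enlarging $\sigma$ to identify the active indices, are taken from [5]. Our contribution is the observation that the penalization, applied directly to the convexity inequality, replaces all of the nonsmooth analysis.

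## 2 Prerequisites and definitions

Throughout, $U\subset\mathbb R^n$ is nonempty and open, $f:U\to\mathbb R$ is locally Lipschitz, $0<\alpha\le1$, and the norm is Euclidean. Both definitions below are those of [5].

**Definition 2 (lower-$C^{1,\alpha}$ function)** The function $f$ is *lower-$C^{1,\alpha}$ at* $x_0\in U$ if there are an open ball $B\subset U$ centered at $x_0$, a constant $\sigma>0$, a nonempty compact space $S$ and a function $F:B\times S\to\mathbb R$ with the following properties:

- $F$ is differentiable in $x$, and both $F$ and $\nabla_xF$ are jointly continuous;
- $f(x)=\max_{s\in S}F(x,s)$ for all $x\in B$;
- writing $I(x)=\{s\in S: F(x,s)=f(x)\}$ for the set of indices active at $x$, one has

$$\|\nabla_xF(y,s)-\nabla_xF(x,s)\|\le\sigma\|y-x\|^\alpha\qquad\text{for all } x,y\in B,\ s\in I(x)\cup I(y). \tag{2}$$

**Definition 3 ($\alpha$-weakly convex function)** The function $f$ is *$\alpha$-weakly convex at* $x_0\in U$ if there are an open ball $B\subset U$ centered at $x_0$ and a constant $\sigma>0$ such that, for all $x,y\in B$ and $t\in(0,1)$,

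$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\sigma t(1-t)\|x-y\|^{1+\alpha}. \tag{3}$$

Either property holds *on* $U$ if it holds at every point of $U$.

The function $u\mapsto\|u\|^{1+\alpha}$ has gradient $(1+\alpha)J(u)$, where $J(u)=\|u\|^{\alpha-1}u$ for $u\ne0$ and $J(0)=0$. Since $\|J(u)\|=\|u\|^\alpha$, the map $J$ is continuous at the origin, and hence everywhere.

## 3 Main results

Subsection 3.1 contains the complete proof of the coincidence theorem. Subdifferentials enter only in Subsection 3.2, where we recover the other characterizations in [5, Theorem 7].

### 3.1 Coincidence of the two classes

**Theorem 4 (Daniilidis–Malick)** *Let $U\subset\mathbb R^n$ be open, let $f:U\to\mathbb R$ be locally Lipschitz and let $0<\alpha\le1$. Then $f$ is lower-$C^{1,\alpha}$ at a point $x_0\in U$ if and only if it is $\alpha$-weakly convex at $x_0$. In particular, the two properties are equivalent on $U$.*

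**Proof.** ($\Rightarrow$). Let $B,\sigma,S,F$ be as in Definition 2. Given $z\in B$, choose $s\in I(z)$ and put $p=\nabla_xF(z,s)$. For $y\in B$, the mean value theorem gives $\xi\in[z,y]$ with

$$f(y)\ge F(y,s)=f(z)+\langle\nabla_xF(\xi,s),y-z\rangle .$$

Since $s\in I(z)$, condition (2) yields $\|\nabla_xF(\xi,s)-p\|\le\sigma\|y-z\|^\alpha$. Thus (1) holds for all $y\in B$.

Now let $x,y\in B$ and $t\in(0,1)$, and take $z=tx+(1-t)y$. Write (1) at $x$ and at $y$, and add with weights $t$ and $1-t$. The linear terms cancel, leaving

$$tf(x)+(1-t)f(y)\ \ge\ f(z)-\sigma t(1-t)\big[(1-t)^\alpha+t^\alpha\big]\|x-y\|^{1+\alpha}. \tag{4}$$

This gives (3) with constant $2\sigma$.

($\Leftarrow$). Let $K\subset U$ be a closed ball of positive radius centered at $x_0$, on which $f$ is $\kappa$-Lipschitz and satisfies (3). Set

$$S=\{(z,p)\in K\times\mathbb R^n:\ \|p\|\le2\kappa\ \text{ and (1) holds for all }y\in K\}.$$

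This set is bounded, and it is closed because $f$ is continuous. So $S$ is compact.

We claim that the projection $(z,p)\mapsto z$ maps $S$ onto $K$. Fix $x\in K$ and $k>0$. Let $z$ minimize $f+k\|\cdot-x\|^2$ over $K$, and put $p=2k(x-z)$. After expanding the square, minimality reads

$$\langle p,w-z\rangle-k\|w-z\|^2\ \le\ f(w)-f(z)\qquad\text{for all }w\in K. \tag{5}$$

Taking $w=x$ gives $k\|x-z\|^2\le\kappa\|x-z\|$, so $\|x-z\|\le\kappa/k$ and $\|p\|\le2\kappa$. Taking $w=z+t(y-z)$, with $y\in K$ and $t\in(0,1)$, and using (3), we get

$$\langle p,y-z\rangle-kt\|y-z\|^2\ \le\ \frac{f(w)-f(z)}{t}\ \le\ f(y)-f(z)+\sigma\|y-z\|^{1+\alpha}.$$

As $t\to0$, the term $kt\|y-z\|^2$ vanishes and (1) remains. Hence $(z,p)\in S$. The projection of $S$ is compact and comes within $\kappa/k$ of $x$ for every $k$, so it contains $x$. This proves the claim.

For $x\in K$ and $s=(z,p)\in S$, define

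$$F(x,s)=f(z)+\langle p,x-z\rangle-2\sigma\|x-z\|^{1+\alpha}. \tag{6}$$

If $z=x$, then $F(x,s)=f(x)$. If $z\neq x$, then $F(x,s)<f(x)$ by (1). By the claim, therefore, $f=\max_{s\in S}F(\cdot,s)$ on $K$. Both $F$ and

$$\nabla_xF(x,s)=p-2\sigma(1+\alpha)J(x-z)$$

are jointly continuous. Finally, if $s\in I(x)$, then $z=x$, and so

$$\|\nabla_xF(y,s)-\nabla_xF(x,s)\|=2\sigma(1+\alpha)\|y-x\|^\alpha .$$

The case $s\in I(y)$ is symmetric. Thus Definition 2 holds on the interior of $K$. $\square$

**Remark 5 (inactive indices)** When (2) is assumed for all $s\in S$, the first implication follows from the familiar stability of semiconvexity under suprema [1, Section 2.1]. Our argument is a variant that uses only an index active at $z$, as Definition 2 requires.

Conversely, the family (6) satisfies a Hölder estimate for *all* indices. Indeed, if $a=\|u\|\ge b=\|v\|>0$, then

$$J(u)-J(v)=a^{\alpha-1}(u-v)+(a^{\alpha-1}-b^{\alpha-1})v,$$

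and the last term has norm $b^\alpha-a^{\alpha-1}b\le a^{\alpha-1}(a-b)$. Since $a-b\le\|u-v\|\le2a$, we obtain

$$\|J(u)-J(v)\|\le2a^{\alpha-1}\|u-v\|\le4\|u-v\|^\alpha .$$

The final bound is also clear for $v=0$. Hence imposing (2) for every $s\in S$ defines the same class of functions.

**Remark 6 (the case $\alpha=1$)** For $\alpha=1$, the function (6) is a quadratic polynomial in $x$ whose coefficients are continuous in $s$. A locally Lipschitz $1$-weakly convex function is therefore lower-$C^k$ for every $k$. On the other hand, a lower-$C^2$ representation satisfies (2) with $\alpha=1$ on a smaller ball, where its Hessians are uniformly bounded. So the proof also yields Rockafellar's theorem [11] that the classes lower-$C^k$, $k\ge2$, all equal the class of locally Lipschitz $1$-weakly convex functions.

### 3.2 Subdifferential characterizations

The Clarke subdifferential $\partial f(z)$ consists of the vectors $p$ such that

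$$\langle p,d\rangle\le\limsup_{z'\to z,\ t\downarrow0}\frac{f(z'+td)-f(z')}{t}\qquad\text{for all }d\in\mathbb R^n .$$

In this subsection only, we use two standard facts about locally Lipschitz functions.

- The set $\partial f(z)$ is nonempty for every $z\in U$ [2, Proposition 2.1.2].
- If $y\ne z$ and $[z,y]\subset U$, then $f(y)-f(z)=\langle q,y-z\rangle$ for some $\tau\in(0,1)$ and $q\in\partial f(z+\tau(y-z))$. This is Lebourg's theorem [2, Theorem 2.3.7].

**Corollary 7 (characterizations)** *Under the assumptions of Theorem 4, the following are equivalent:*

*(i) $f$ is lower-$C^{1,\alpha}$ on $U$;*

*(ii) $f$ is $\alpha$-weakly convex on $U$;*

*(iii) each point of $U$ is the center of an open ball $B\subset U$ such that, for some $\sigma>0$, inequality (1) holds for all $y,z\in B$ and $p\in\partial f(z)$;*

*(iv) $\partial f$ is $\alpha$-hypomonotone, that is, each point of $U$ is the center of an open ball $B\subset U$ such that, for some $\sigma>0$,*

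$$\langle q-p,y-z\rangle\ge-\sigma\|y-z\|^{1+\alpha}\qquad\text{for all } y,z\in B,\ p\in\partial f(z),\ q\in\partial f(y).$$

**Proof.** The equivalence (i) $\Leftrightarrow$ (ii) is Theorem 4. The next two implications are argued as in [5].

(ii) $\Rightarrow$ (iii). Let (3) hold on $B$, let $y,z\in B$ and put $d=y-z$. For $z'$ near $z$ and $t\in(0,1)$,

$$\frac{f(z'+td)-f(z')}{t}\le f(z'+d)-f(z')+\sigma\|d\|^{1+\alpha}.$$

Passing to the upper limit gives (1) for every $p\in\partial f(z)$.

(iii) $\Rightarrow$ (iv). Add (1) to the same inequality with $(z,p)$ and $(y,q)$ exchanged. This gives (iv) with constant $2\sigma$.

(iv) $\Rightarrow$ (iii). Let $y\neq z$ lie in $B$, let $p\in\partial f(z)$, and take $\tau,q$ from Lebourg's theorem. Applying (iv) to the points $z+\tau(y-z)$ and $z$, and dividing by $\tau$, we find

$$f(y)-f(z)-\langle p,y-z\rangle=\langle q-p,y-z\rangle\ge-\sigma\tau^\alpha\|y-z\|^{1+\alpha}\ge-\sigma\|y-z\|^{1+\alpha}.$$

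(iii) $\Rightarrow$ (ii). For $x,y\in B$ and $t\in(0,1)$, put $z=tx+(1-t)y$, choose $p\in\partial f(z)$ and average (1) as in (4). $\square$

## References

[1] CANNARSA, P. & SINESTRARI, C., *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control* (Birkhäuser, Boston, 2004).

[2] CLARKE, F.H., *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[3] CLARKE, F.H., LEDYAEV, Yu.S., STERN, R.J. & WOLENSKI, P.R., *Nonsmooth Analysis and Control Theory* (Springer, New York, 1998).

[4] DANIILIDIS, A. & GEORGIEV, P., Approximate convexity and submonotonicity, *J. Math. Anal. Appl.* **291** (2004), 292–301.

[5] DANIILIDIS, A. & MALICK, J., Filling the gap between lower-$C^1$ and lower-$C^2$ functions, *J. Convex Anal.* **12** (2005), 315–329.

[6] DUDA, J. & ZAJÍČEK, L., Semiconvex functions: representations as suprema of smooth functions and extensions, *J. Convex Anal.* **16** (2009), 239–260.

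[7] KRYŠTOF, V. & ZAJÍČEK, L., Functions on a convex set which are both $\omega$-semiconvex and $\omega$-semiconcave, *J. Convex Anal.* **29** (2022), 837–856; arXiv:2103.00524.

[8] MOREAU, J.-J., Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* **93** (1965), 273–299.

[9] NGAI, H.V., LUC, D.T. & THÉRA, M., Approximate convex functions, *J. Nonlinear Convex Anal.* **1** (2000), 155–176.

[10] RAHIMI, M., GHADERI, S., MOREAU, Y. & AHOOKHOSH, M., Projected subgradient methods for paraconvex optimization: application to robust low-rank matrix recovery, arXiv:2501.00427.

[11] ROCKAFELLAR, R.T., Favorable classes of Lipschitz continuous functions in subgradient optimization, in: *Progress in Nondifferentiable Optimization*, E. Nurminski (ed.) (IIASA, Laxenburg, 1982).

[12] SPINGARN, J.E., Submonotone subdifferentials of Lipschitz functions, *Trans. Amer. Math. Soc.* **264** (1981), 77–89.
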